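# Finite-Time Non-Causal FIR Identification by Counting Pairings: An Elementary Proof of the Instrumental-Variable Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Tawaha, Jin and Aljanaideh bound the error of an instrumental-variable (IV) estimate of the Markov parameters of a possibly unstable linear system observed in closed loop. Their proof imports concentration results for Gaussian block Toeplitz matrices that rest on generic chaining. We give an elementary proof of their theorem that includes these concentration steps. It uses one property of the excitation and noise regressors: no random variable occurs twice in a row or twice in a column. This reduces the main estimate to Isserlis' formula and a count with three cases. The hypotheses are unchanged, the numerical constants are explicit, and the logarithms of the sample size drop out of the sample-size condition and the process-noise term.

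*Key words:* Closed-loop identification; Non-causal FIR; Instrumental variables; Moment method.

## 1 Introduction

Finite-time identification from one trajectory requires concentration bounds for regressors built from overlapping windows of a signal. The overlap makes the regressors dependent, and the difficulty is to keep the required sample size nearly linear in the regressor dimension. Al-Tawaha, Jin and Aljanaideh (2026, Theorem 3.2) obtain such a guarantee for closed-loop data, using the non-causal finite impulse response (FIR) models of Aljanaideh and Bernstein (2017). Their argument combines an algebraic error identity with three Gaussian estimates quoted from the literature.

The known proofs of these estimates use substantial tools. The quoted forms go back to Oymak and Ozay (2019), who rely on the restricted isometry theorem for partial random circulant matrices. Krahmer, Mendelson and Rauhut (2014) prove that theorem by generic chaining. Djehiche, Mazhar and Rojas (2021) instead split off boundary terms, pass to the symbol of a Toeplitz operator, and apply the Hanson–Wright inequality and chaining. Djehiche and Mazhar (2022, Theorem 2.1) extend this result to vector inputs. Another route to such quadratic matrix bounds is decoupling followed by the noncommutative Khintchine inequality (Rauhut, 2009; Bandeira et al., 2025).

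Other estimates lose a polynomial factor. The entrywise argument of Lawrence et al. (2024) needs a sample size quadratic in the window length. The threshold of Sarkar, Rakhlin and Dahleh (2019, Lemma 5.1) is quadratic in the input dimension.

We bound a trace moment directly, using classical ideas. Estimating a norm by a high trace moment goes back at least to Füredi and Komlós (1981). Bounding every Gaussian pairing by one common quantity is the strategy of Buchholz (2001). Counting matched indices one at a time is the method used for limiting spectra of patterned matrices by Bryc, Dembo and Jiang (2006), Bose and Sen (2008) and, closest to our setting, Bose, Gangopadhyay and Sen (2010). Our observation is that, after centering, a crude version of this count already gives the finite-sample theorem. The final assembly follows Al-Tawaha et al. Stacking the process noise with the excitation, and conditioning on the excitation to treat the measurement noise, follow Oymak and Ozay.

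**Contributions.**

- **One elementary lemma for both Toeplitz estimates.** Lemma B.1 controls the instrument covariance and the process-noise product. Its proof needs no Fourier analysis, boundary correction, decoupling, chaining or matrix concentration inequality.
- **The full theorem with explicit constants.** Beyond Markov's inequality and the scalar Gaussian tail bound, the only tools are the two textbook facts in Section 2.3. The bound also has fewer logarithms than the original. That gain could be obtained from the sharper estimate of Djehiche and Mazhar as well, so our claim concerns the simplicity of the proof.

## 2 Background and Preliminaries

The setting is that of Al-Tawaha et al. (2026). The plant is

$$
x(k+1)=Ax(k)+Bu(k)+B_ww(k),\qquad y(k)=Cx(k)+Du(k)+v(k), \tag{1}
$$

with $u(k)\in\mathbb R^p$, $w(k)\in\mathbb R^l$ and $y(k),v(k)\in\mathbb R^m$. Its input is $u(k)=f(k)+c(k)$. The excitation $c$ is known, and $f(k)=\mathcal K(y(0),\dots,y(k-1))$ comes from an unknown, possibly nonlinear controller. Matrix norms are spectral norms, and $\rho$ is the spectral radius.

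**Assumption 2.1.** The loop is well posed and mean-square stable, with $x(0)=0$. The realization $(A,B,C)$ is minimal, and its transfer matrix has no pole of modulus one.

**Assumption 2.2.** All coordinates of $c(k)$, $w(k)$ and $v(k)$, $k\ge0$, are independent centered Gaussian variables, with variances $\sigma_c^2>0$, $\sigma_w^2$ and $\sigma_v^2$, respectively.

### 2.1 Non-causal FIR representation

Choose coordinates in which $A=\operatorname{diag}(A_{\rm s},A_{\rm u})$, with $\rho(A_{\rm s})<1$ and $\rho(A_{\rm u}^{-1})<1$. Partition $x,B,B_w,C$ accordingly. The Laurent coefficients of the plant are

$$
H_i=\begin{cases}
C_{\rm s}A_{\rm s}^{i-1}B_{\rm s},& i\ge1,\\
D-C_{\rm u}A_{\rm u}^{-1}B_{\rm u},& i=0,\\
-C_{\rm u}A_{\rm u}^{i-1}B_{\rm u},& i\le-1.
\end{cases}
$$

Define $F_i$ in the same way, with $(B_w,0)$ in place of $(B,D)$. For horizons $r,d\ge0$, put

$$
\mu=r+d+1,\qquad \theta=[H_{-d}\ \cdots\ H_r],\qquad \gamma=[F_{-d}\ \cdots\ F_r].
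$$

The two truncation tails are

$$
e_{\rm s}(k)=C_{\rm s}A_{\rm s}^rx_{\rm s}(k-r),\qquad
e_{\rm u}(k)=C_{\rm u}A_{\rm u}^{-d-1}x_{\rm u}(k+d+1).
$$

Data are recorded up to time $\ell=N+r+d-1$. For a signal $z$, let $\Psi_z$ and $\Phi_z$ be the matrices whose columns are, respectively,

$$
z(k)\quad\text{and}\quad [z(k+d)^\top\ \cdots\ z(k-r)^\top]^\top,\qquad k=r,\dots,r+N-1.
$$

Appendix A derives the identity

$$
\Psi_y=\theta\Phi_u+\gamma\Phi_w+\Psi_{e_{\rm s}}+\Psi_{e_{\rm u}}+\Psi_v. \tag{2}
$$

### 2.2 Instrumental-variable estimation

The estimator is

$$
\hat\theta=\Psi_y\Phi_c^\top(\Phi_u\Phi_c^\top)^{-1}. \tag{3}
$$

Let $\phi_f(k)$ and $\phi_c(k)$ be the columns of $\Phi_f$ and $\Phi_c$ at time $k$, and set

$$
S_{fc}=\mathbb E[\phi_f(k)\phi_c(k)^\top],\qquad R_{uc}=\sigma_c^2I+S_{fc}.
$$

If this expectation varies with $k$, any reference time may be fixed. The proof uses only that $S_{fc}$ is deterministic.

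**Assumption 2.3.** The instrument strength $s_{\rm IV}=\sigma_{\min}(R_{uc})$ is positive. We write $\lambda_{\rm IV}=s_{\rm IV}^2/\sigma_c^2$.

### 2.3 Two textbook facts

*Isserlis' formula* (Isserlis, 1918). For centered jointly Gaussian variables $\xi_1,\dots,\xi_{2h}$, not necessarily distinct,

$$
\mathbb E[\xi_1\cdots\xi_{2h}]=\sum_\pi\prod_{\{a,b\}\in\pi}\mathbb E[\xi_a\xi_b]. \tag{4}
$$

The sum runs over the $1\cdot3\cdots(2h-1)$ partitions of $\{1,\dots,2h\}$ into pairs. By the arithmetic–geometric mean inequality, there are at most $h^h$ of them.

*Nets* (Vershynin, 2018, Sections 4.2 and 4.4). The unit sphere of $\mathbb R^j$ contains a $1/4$-net $\mathcal S_j$ with at most $9^j$ points. For every $M\in\mathbb R^{i\times j}$,

$$
\|M\|\le2\max_{a\in\mathcal S_i,\ b\in\mathcal S_j}a^\top Mb. \tag{5}
$$

## 3 Finite-Time Guarantees for Markov Parameter Estimation

Fix $\delta\in(0,1)$ and put

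$$
q_w=\mu(l+p),\quad L_c=\log\frac{16\mu p}{\delta},\quad L_w=\log\frac{16q_w}{\delta},\quad M_v=\mu p+m+\log\frac{16}{\delta}.
$$

The two noise scales are

$$
b_w=6\sigma_w\|\gamma\|L_w\max\Big\{\sqrt{q_w},\frac{q_w}{\sqrt N}\Big\},\qquad b_v=5\sigma_v\sqrt{M_v}.
$$

The next condition is the closed-loop hypothesis of the original theorem (Al-Tawaha et al., 2026, Assumption 3.1). We allow arbitrary numbers $b_{\rm s},b_{\rm u}\ge0$ in place of the particular truncation scales used there.

**Assumption 3.1.** With probability at least $1-\delta/4$, all three of the following hold:

$$
\Big\|\frac1N\Phi_f\Phi_c^\top-S_{fc}\Big\|\le\frac{s_{\rm IV}}4,\qquad
\|\Psi_{e_{\rm s}}\Phi_c^\top\|\le\sigma_c\sqrt N\,b_{\rm s},\qquad
\|\Psi_{e_{\rm u}}\Phi_c^\top\|\le\sigma_c\sqrt N\,b_{\rm u}. \tag{6}
$$

**Theorem 3.2.** *Let Assumptions 2.1–2.3 and 3.1 hold, and suppose that*

$$
N\ge576\,\mu p\,L_c^2\max\{1,\sigma_c^2/\lambda_{\rm IV}\}. \tag{7}
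$$

*Then, with probability at least $1-\delta$, the matrix $\Phi_u\Phi_c^\top$ is invertible and*

$$
\|\hat\theta-\theta\|\le\frac{2(b_w+b_{\rm s}+b_{\rm u}+b_v)}{\sqrt{\lambda_{\rm IV}N}}. \tag{8}
$$

**Proof.** See Appendix B. ∎

To recover the original statement, we recall its quantities:

$$
\chi_N=L_c^2\log^2\frac{16Np}{\delta},\qquad N_w=\kappa_wq_wL_w^2\log^2\frac{16N(l+p)}{\delta},
$$

$$
\beta_w=c_w\sigma_w\|\gamma\|\max\Big\{\sqrt{N_w},\frac{N_w}{\sqrt N}\Big\},\qquad \beta_v=c_v\sigma_v\sqrt{M_v},
$$

$$
\beta_{e,\rm s}=c_{e,\rm s}\|C_{\rm s}A_{\rm s}^r\|\,T(A_{\rm s},r,\Gamma_{\rm s}),\qquad
\beta_{e,\rm u}=c_{e,\rm u}\|C_{\rm u}A_{\rm u}^{-d-1}\|\,T(A_{\rm u}^{-1},d,\Gamma_{\rm u}).
$$

Here $\Gamma_{\rm s}=\sup_k\|\mathbb E[x_{\rm s}(k)x_{\rm s}(k)^\top]\|$, $\Gamma_{\rm u}$ is defined likewise, and

$$
T(M,j,\Gamma)=\Big(\sup_{i\ge0}\frac{\|M^i\|}{\rho(M)^{i/2}}\Big)
\sqrt{\frac{j\Gamma}{1-\rho(M)^j}\Big(1+\frac{mj}{N(1-\rho(M)^j)}\Big)\Big(jp+m+\log\frac{16(j+1)}{\delta}\Big)}.
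$$

The form of $T$ plays no role in the proof. In particular, any convention for a zero horizon is covered.

**Corollary 3.3** (Al-Tawaha et al., 2026, Theorem 3.2). *Take $c_0=576$, $\kappa_w=1$, $c_w=12$ and $c_v=10$. Let Assumptions 2.1–2.3 hold, and let Assumption 3.1 hold with $b_{\rm s}=\beta_{e,\rm s}$ and $b_{\rm u}=\beta_{e,\rm u}$. If*

$$
N\ge c_0\,\mu p\,\chi_N\max\{1,\sigma_c^2/\lambda_{\rm IV}\},
$$

*then, with probability at least $1-\delta$,*

$$
\|\hat\theta-\theta\|\le\frac{\beta_w+2\beta_{e,\rm s}+2\beta_{e,\rm u}+\beta_v}{\sqrt{\lambda_{\rm IV}N}}. \tag{9}
$$

**Proof.** See Appendix B.6. ∎

*The factor 2.* The original proof produces the same factor on the truncation terms. In its last step (Appendix B.5 there), the factor is absorbed into the universal constants of the conclusion. With the same renaming of $c_{e,\rm s}$ and $c_{e,\rm u}$, (9) is inequality (52) of that paper.

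*Range of validity.* As in the original, the sample-size condition does not involve $l$ or $m$, so the regime $N<\mu(l+p)$ is included. The measurement-noise term carries no multiplicative logarithm.

## 4 Conclusion

The finite-time IV bound for non-causal FIR models follows from one trace-moment count, applied twice, and one Gaussian union bound. The shift structure of the regressors matters only because it prevents repetitions within rows and columns. The closed-loop concentration condition remains a hypothesis, as it is in the original theorem.

## Appendix A. Stable and Unstable Decomposition

By minimality, every eigenvalue of $A$ is a pole, so none has modulus one. The invariant subspaces for the eigenvalues inside and outside the unit circle give the coordinates of Section 2.1.

Write $g(k)=Bu(k)+B_ww(k)$. Iterating the stable part of (1) forward $r$ times and the unstable part backward $d+1$ times gives

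$$
x_{\rm s}(k)=A_{\rm s}^rx_{\rm s}(k-r)+\sum_{i=1}^rA_{\rm s}^{i-1}g_{\rm s}(k-i),
$$

$$
x_{\rm u}(k)=A_{\rm u}^{-d-1}x_{\rm u}(k+d+1)-\sum_{i=-d}^0A_{\rm u}^{i-1}g_{\rm u}(k-i).
$$

Substituting these into $y=C_{\rm s}x_{\rm s}+C_{\rm u}x_{\rm u}+Du+v$ yields (2).

## Appendix B. Proof of Theorem 3.2 and Corollary 3.3

### B.1 The counting lemma

**Lemma B.1.** *Fill a $q\times N$ matrix $Z$, in a deterministic pattern, with variables from an independent $\mathcal N(0,1)$ family. Suppose that no variable occurs twice in one row or twice in one column. Put $\tau=\max\{\sqrt{Nq},q\}$. Then, for every $t\ge2$,*

$$
\mathbb P\big(\|ZZ^\top-NI\|>6t\tau\big)\le qe^{-t}.
$$

**Proof.** The entries of each column are independent, so $\mathbb E[ZZ^\top]=NI$. Let $\Delta=ZZ^\top-NI$, and choose an even integer $h\in[t,2t]$. With $i_{h+1}=i_1$,

$$
\operatorname{tr}\Delta^h=\sum_{i_1,\dots,i_h=1}^q\ \sum_{k_1,\dots,k_h=1}^N\ \prod_{j=1}^h\big(X_jY_j-\mathbb E[X_jY_j]\big),
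\qquad X_j=Z_{i_j,k_j},\quad Y_j=Z_{i_{j+1},k_j}.
$$

Multiply out the product, take expectations, and apply (4) to each term. Consider a pairing of the $2h$ symbols $X_1,Y_1,\dots,X_h,Y_h$ that contains exactly $a$ pairs of the form $\{X_j,Y_j\}$. Each such pair arises either from $X_jY_j$ or from $-\mathbb E[X_jY_j]$. The pairing therefore has total coefficient $(1-1)^a$, and it cancels unless $a=0$.

Two entries of $Z$ have covariance one if they are the same variable, and zero otherwise. Hence

$$
\mathbb E\operatorname{tr}\Delta^h=\sum_\pi n(\pi).
$$

Here $\pi$ ranges over the pairings with no pair $\{X_j,Y_j\}$, and $n(\pi)$ counts the index tuples for which paired symbols are the same variable.

Fix $\pi$. Choose $i_1$, in $q$ ways, and then choose $(k_j,i_{j+1})$ for $j=1,\dots,h$ in turn. We ignore the constraint $i_{h+1}=i_1$, which can only increase the count.

At step $j$, the row $i_j$ is known. Let $\nu_j$ be the number of symbols among $X_j,Y_j$ whose partner belongs to a later step. Any other symbol of step $j$ has its partner in an earlier step, so its variable is already prescribed. There are three cases.

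- If $\nu_j=2$, there are at most $Nq\le\tau^2$ choices.
- If $\nu_j=1$, choose $i_{j+1}$ first. The prescribed variable must now lie in a known row, which determines $k_j$. There are at most $q\le\tau$ choices.
- If $\nu_j=0$, the variable prescribed for $X_j$ must lie in row $i_j$, which determines $k_j$. The variable prescribed for $Y_j$ must lie in column $k_j$, which determines $i_{j+1}$. There is at most one choice.

Thus step $j$ allows at most $\tau^{\nu_j}$ choices. Each of the $h$ pairs has exactly one earlier member, so $\sum_j\nu_j=h$ and $n(\pi)\le q\tau^h$.

There are at most $h^h$ pairings. Since $\Delta$ is symmetric and $h$ is even,

$$
\mathbb E\|\Delta\|^h\le\mathbb E\operatorname{tr}\Delta^h\le q(h\tau)^h.
$$

Markov's inequality now gives

$$
\mathbb P(\|\Delta\|>6t\tau)\le q\Big(\frac h{6t}\Big)^h\le q\,3^{-h}\le qe^{-t}.\qquad∎
$$

### B.2 Instrument covariance

A row of $\Phi_c$ lists one coordinate of $c$ at $N$ different times. A column lists $\mu p$ different combinations of time and coordinate. Lemma B.1 therefore applies to $Z=\Phi_c/\sigma_c$, with $q=\mu p$ and $t=L_c>2$.

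By (7), $N\ge\mu p$, so $\tau=\sqrt{N\mu p}$. Outside an event of probability at most $\delta/16$,

$$
\Big\|\frac1N\Phi_c\Phi_c^\top-\sigma_c^2I\Big\|\le6\sigma_c^2L_c\sqrt{\frac{\mu p}N}\le\frac14\min\{\sigma_c^2,s_{\rm IV}\}. \tag{B.1}
$$

The last step uses (7) and $\sigma_c\sqrt{\lambda_{\rm IV}}=s_{\rm IV}$.

### B.3 Process-noise term

This term vanishes if $\sigma_w=0$. Otherwise, let

$$
Z=\begin{bmatrix}\Phi_w/\sigma_w\\ \Phi_c/\sigma_c\end{bmatrix}.
$$

The two blocks use independent families of variables, so Lemma B.1 applies with $q=q_w$ and $t=L_w$. The matrix $\Phi_w\Phi_c^\top/(\sigma_w\sigma_c)$ is an off-diagonal block of $ZZ^\top-NI$. Hence, outside an event of probability at most $\delta/16$,

$$
\|\gamma\Phi_w\Phi_c^\top\|\le6\sigma_w\sigma_c\|\gamma\|L_w\max\{\sqrt{Nq_w},q_w\}=\sigma_c\sqrt N\,b_w. \tag{B.2}
$$

### B.4 Measurement-noise term

We may assume $\sigma_v>0$. Condition on a realization of $c$ that satisfies (B.1), so that $\|\Phi_c\|^2\le\frac54N\sigma_c^2$. The entries of $\Psi_v$ remain independent $\mathcal N(0,\sigma_v^2)$ variables. For unit vectors $a$ and $b$, the scalar $a^\top\Psi_v\Phi_c^\top b$ is then centered Gaussian with variance

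$$
\sigma_v^2\|\Phi_c^\top b\|^2\le\tfrac54N\sigma_v^2\sigma_c^2.
$$

It exceeds $\frac52\sigma_v\sigma_c\sqrt{NM_v}$ with probability at most $e^{-5M_v/2}$. By (5) and a union bound over the two nets,

$$
\|\Psi_v\Phi_c^\top\|\le5\sigma_v\sigma_c\sqrt{NM_v}=\sigma_c\sqrt N\,b_v, \tag{B.3}
$$

except with conditional probability at most $9^{m+\mu p}e^{-5M_v/2}$. This is at most $\delta/16$, because $9<e^{5/2}$.

### B.5 Assembling the theorem

The bounds (6), (B.1), (B.2) and (B.3) hold together with probability at least $1-\delta/4-3\delta/16>1-\delta$. Work on this event.

Since $\Phi_u=\Phi_f+\Phi_c$, the first bound in (6) and (B.1) give

$$
\Big\|\frac1N\Phi_u\Phi_c^\top-R_{uc}\Big\|\le\frac{s_{\rm IV}}2.
$$

Hence $\sigma_{\min}(\Phi_u\Phi_c^\top)\ge Ns_{\rm IV}/2>0$. By (2) and (3),

$$
\hat\theta-\theta=(\gamma\Phi_w+\Psi_{e_{\rm s}}+\Psi_{e_{\rm u}}+\Psi_v)\,\Phi_c^\top(\Phi_u\Phi_c^\top)^{-1}.
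$$

Bound the noise products by (B.2) and (B.3), and the truncation products by (6). This gives

$$
\|\hat\theta-\theta\|\le\sigma_c\sqrt N\,(b_w+b_{\rm s}+b_{\rm u}+b_v)\,\frac2{Ns_{\rm IV}},
$$

which is (8). ∎

### B.6 Proof of Corollary 3.3

Every logarithm in $\chi_N$ and $N_w$ exceeds one. Thus $\chi_N\ge L_c^2$, and the sample-size condition of the corollary implies (7). Likewise $N_w\ge q_wL_w^2\ge q_wL_w$, so $2b_w\le\beta_w$. Finally, $2b_v=\beta_v$. Therefore (8) implies (9). ∎
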